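# ON DECIDING THE CLOSEDNESS OF LINEAR IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality theorems in convex programming rest on the closedness of linear images of convex sets. We determine, in two settings, when closedness can be checked efficiently. First, let $K$ be a fixed closed convex semialgebraic cone, and let a matrix $A$ and the generators of a polyhedron $P$ be the input. The closedness of $AK+P$ is decidable in polynomial time if every linear image of $K$ with pointed closure misses only finitely many extreme rays of that closure. Otherwise the problem is coNP-complete. Second, let $S$ be a fixed closed convex semialgebraic set, and consider linear images of sets defined by linear inequalities and constraints $Mx+b\in S$. These images are always closed if $S$ has no asymptote. Otherwise, deciding their closedness is complete for the universal theory of the reals. All data are real algebraic numbers, and the lower bounds use inputs from a number field depending on $K$ or $S$.

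**Mathematics Subject Classifications (2020).** 90C25, 90C46, 90C60, 52A20, 14P10.

## 1 Introduction

Many duality theorems of convex programming amount to the closedness of a set

$$AC_1+C_2=\{Ax+y:\ x\in C_1,\ y\in C_2\},\tag{1}$$

where $A$ is a matrix and $C_1,C_2$ are convex. For cones, the closedness of (1) says precisely that Farkas' lemma holds for every right-hand side. One would therefore like a closedness condition that is necessary, sufficient and easy to check. We introduce some notation and then recall what is known.

We write $\operatorname{ri}C$, $\operatorname{rbd}C$, $\operatorname{cl}C$ and $\operatorname{rec}C$ for the relative interior, relative boundary, closure and recession cone of a convex set $C$. Convex cones contain the origin, and a cone is *pointed* if it contains no line. The *dual cone* of a set $X$ is $X^*=\{u:u^Tx\ge0\ (x\in X)\}$. An *asymptote* of a closed convex set is an affine subspace that is disjoint from the set but has distance zero from it.

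The classical sufficient condition ([14], Corollary 9.1.2) states that for nonempty closed convex sets

$$\operatorname{rec}C_1\cap(-\operatorname{rec}C_2)=\{0\}\ \Longrightarrow\ C_1+C_2\text{ is closed}.\tag{2}$$

The next two theorems are exact, but they replace one closedness question by another. The first can be found in [3]. The second combines Theorem 3.1 of [18] with the conic case of Theorem 4.3 there.

**THEOREM 1.1.** (Abrams) *For any matrix $A$ and any set $X$, the set $AX$ is closed if and only if $X+\ker A$ is closed.*

**THEOREM 1.2.** (Ujvári) *Let $C$ be a convex set, and let $P$ be a nonempty polyhedron. Then $AC+P$ is closed if and only if $C+A^{-1}(\operatorname{rec}P)$ is closed.*

Pataki [12] found a simple exact condition for the closedness of $AK$ when $K$ is a closed convex cone whose dual is *nice*. This means that $K+F^\perp$ is closed for every face $F$ of $K^*$. For the semidefinite cone his condition gives short certificates, in the real number model, of both closedness and nonclosedness [13]; see also [5]. For arbitrary closed convex cones, Liu and Pataki [8] gave certificates of nonclosedness. Hardness results are known for the related containment problems [6], but we know of none for the closedness of linear images of convex sets.

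Our aim is to find the boundary between the easy and the hard cases. Let $D$ be a convex cone with pointed closure. A *lost ray* of $D$ is an extreme ray of $\operatorname{cl}D$ that is not contained in $D$. The *defect* $\operatorname{def}K$ of a closed convex cone $K$ is the supremum of the number of lost rays, taken over all linear images of $K$ with pointed closure.

Throughout, *semialgebraic* sets are defined with real algebraic coefficients. Input numbers belong to a fixed real number field $\mathbb F$, and running times refer to the Turing model. **The upper bounds hold for every $\mathbb F$. The lower bounds hold once $\mathbb F$ contains finitely many constants that depend only on the fixed cone or set.** A *lifted description* of a polyhedron presents it as $\{y:\exists z\ By+Gz\le b\}$. A list of generating points and directions is a special case.

**THEOREM 1.3.** *Fix a closed convex semialgebraic cone $K\subseteq\mathbb R^d$. Consider the problem of deciding whether $AK+P$ is closed, given an $m$ by $d$ matrix $A$ and a lifted description of a nonempty polyhedron $P\subseteq\mathbb R^m$.*

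*a) If $\operatorname{def}K<\infty$, then the problem is solvable in polynomial time.*

*b) If $\operatorname{def}K=\infty$, then the problem is coNP-complete, even when $P$ is a cone given by its generators.*

We will see that Pataki's case is exactly $\operatorname{def}K=0$. Every cone in $\mathbb R^3$ has finite defect, while case b) occurs in $\mathbb R^4$ with $\mathbb F=\mathbb Q$.

In the second setting the number of nonlinear constraints may grow. We call a set *$S$-representable* if it has the form

$$\{Ax:\ M_ix+b_i\in S\ (i=1,\dots,k),\ Nx\le c\}.\tag{3}$$

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the ordered field of reals. The class $\forall\mathbb R$ consists of their complements, and it contains coNP.

**THEOREM 1.4.** *Fix a nonempty closed convex semialgebraic set $S$.*

*a) If $S$ has no asymptote, then every set (3) is closed.*

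*b) If $S$ has an asymptote, then deciding from the data in (3) whether that set is closed is $\forall\mathbb R$-complete.*

Part a) is essentially due to Klee [7]; the new statement is b). By Mirkil's theorem [10], every nonpolyhedral closed convex cone has a nonclosed linear image. Hence b) applies to every nonpolyhedral closed convex semialgebraic cone. For such constraints, closedness has no efficiently constructible existential characterization unless $\exists\mathbb R=\forall\mathbb R$.

In Section 2 we give an exact closedness condition in terms of lost rays. In Section 3 we derive the upper bounds of Theorem 1.3, and in Section 4 its lower bound. Theorem 1.2 is used in both: it turns a polyhedron with few generators in a large space into a cone in $\mathbb R^d$ with possibly exponentially many facets. Section 5 contains the proof of Theorem 1.4.

## 2 Lost rays

In this section we reduce the closedness of a sum of linear images of cones to membership tests. The cones need not be semialgebraic. We use the fact that a pointed closed convex cone is generated by its extreme rays.

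**THEOREM 2.1.** *Let $K_1,\dots,K_k$ be closed convex cones, and let $D=A_1K_1+\dots+A_kK_k\subseteq\mathbb R^m$. Let $W=(D^*)^\perp$, and let $\pi$ be the orthogonal projection onto $W^\perp$. Then the cones $\pi A_iK_i$ have pointed closures. The cone $D$ is closed if and only if it contains $W$ and all lost rays of these cones.*

*Proof.* The subspace $W$ is the lineality space of $\operatorname{cl}D$. So

$$E:=\pi(\operatorname{cl}D)=(\operatorname{cl}D)\cap W^\perp$$

is a pointed closed cone. It contains each $E_i:=\operatorname{cl}(\pi A_iK_i)$. This proves the first assertion and the necessity of the condition.

By (2), the cone $E_1+\dots+E_k$ is closed. It contains $\pi D$, which is dense in $E$, so it equals $E$. Suppose now that the condition holds. Then $\pi A_iK_i\subseteq D+W=D$, and so $D$ contains every extreme ray of every $E_i$. Hence $D\supseteq E+W=\operatorname{cl}D$. $\square$

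Thus at most $2m+\sum_i\operatorname{def}K_i$ vectors have to be tested for membership in $D$.

**LEMMA 2.1.** *For closed convex cones the following hold:*

*a) $\operatorname{def}K=0$ if and only if $K^*$ is nice;*

*b) $\operatorname{def}(K_1\times K_2)\le\operatorname{def}K_1+\operatorname{def}K_2$;*

*c) $\operatorname{def}K\le2$ if $K\subseteq\mathbb R^3$.*

*Proof.* a) Let $\operatorname{def}K=0$, and let $F$ be a face of $K^*$. The closure of $K+F^\perp$ is $F^*$, whose lineality space is $F^\perp$. So the orthogonal projection of $K$ to the span of $F$ has pointed closure. It has no lost rays and is therefore closed. By Theorem 1.1, $K+F^\perp$ is closed.

Conversely, let $K^*$ be nice, and let $\operatorname{cl}(AK)$ be pointed. Then $(AK)^*$ has nonempty interior, so the range $L$ of $A^T$ is spanned by $L\cap K^*$. Let $F$ be the smallest face of $K^*$ containing $L\cap K^*$. Then $F^\perp\subseteq\ker A$, and hence $AK=A(K+F^\perp)=AF^*$. This cone is closed because $L$ meets $\operatorname{ri}F$ ([18], Theorem 1.1).

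b) If $\operatorname{cl}(A_1K_1+A_2K_2)$ is pointed, then by (2) it equals $\operatorname{cl}(A_1K_1)+\operatorname{cl}(A_2K_2)$. A lost ray of the sum is therefore a lost ray of a summand.

c) An injective linear image of $K$ is closed. Every other linear image has dimension at most two. $\square$

For example, consider the closed convex cones

$$K^{(n)}=\{(s,x,z)\in\mathbb R\times\mathbb R^n\times\mathbb R:\ s\ge\|x\|,\ z\ge0,\ z(s-\|x\|)\ge s^2\}.\tag{4}$$

Deleting the coordinate $z$ gives the cone $\{s>\|x\|\}\cup\{0\}$. Hence $K^{(1)}\subseteq\mathbb R^3$ has defect two, and $K^{(2)}\subseteq\mathbb R^4$ has infinite defect.

The exponential cone $\operatorname{cl}\{(x,y,z):y>0,\ ye^{x/y}\le z\}$ loses a ray when $x$ is deleted, so its dual is not nice. Theorem 2.1 nevertheless gives a finite closedness test for linear images of products of exponential cones.

## 3 Cones of finite defect

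In this section we prove Theorem 1.3 a), and show that the problem is in coNP for every $K$. We need two standard groups of facts.

*Linear programming* ([2], [16]). Linear programs over a real number field of bounded degree are solvable in polynomial time. Lifted descriptions of sums, linear images, recession cones and dual cones can be computed in polynomial time. A cone with a lifted description has finite sets of generators and of defining inequalities in which each member has polynomial length. Such a cone can also be written, in polynomial time, as

$$Y=B^{-1}(R),\quad R\text{ the cone generated by the columns of a matrix }G.\tag{5}$$

*Elimination in fixed dimension* ([1], Chapter 14). Consider first-order formulas with a bounded number of variables, bounded degrees, and integer coefficients of length at most $\varphi$. In polynomial time one can decide whether such a formula has a solution, and if so find an algebraic solution of bounded degree. A nonzero number defined by such a formula has absolute value between $2^{-O(\varphi)}$ and $2^{O(\varphi)}$, however many polynomials occur. Boundedly many algebraic constants can be treated as extra variables.

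**LEMMA 3.1.** *Fix a semialgebraic family $(T_a)$ of closed convex sets in $\mathbb R^d$. Let an algebraic parameter $a$ of bounded degree and a lifted description of a cone $Y\subseteq\mathbb R^d$ be given. In polynomial time one can find an algebraic point of bounded degree in $T_a\cap Y$, or conclude that this set is empty.*

*Proof.* Write $Y$ as in (5). It is the intersection of the sets $\{x:u^TBx\ge0\}$, where $u$ runs through the vertices of the polytope $\{u:G^Tu\ge0,\ \|u\|_\infty\le1\}$. For a given $x\notin Y$, linear programming finds a violated inequality of this kind. Let $\varphi$ be a polynomial bound on the lengths of these inequalities and of $a$.

If $T_a\cap Y$ is nonempty, it meets a ball of radius $2^{O(\varphi)}$ about the origin. Let $T$ be the intersection of $T_a$ with this ball. While $T$ is nonempty, repeat the following step. Compute $r=\dim T$, an $r$-simplex $\Delta\subseteq T$ of largest $r$-volume, and its centroid $x$. If $x\in Y$, return $x$. Otherwise add a violated inequality to the description of $T$.

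By maximality of $\Delta$, all barycentric coordinates of points of $T$ lie in $[-1,1]$. So $\Delta$ has at least a constant fraction of the $r$-volume of $T$. The same is true of the symmetric body $\Delta\cap(2x-\Delta)$, and the new inequality removes at least half of this body. Thus each step reduces the $r$-volume of $T$ by a constant factor.

On the other hand, the volume of $\Delta$ is at least $2^{-O(\varphi)}$ by the elimination bound. So after $O(\varphi)$ steps the dimension of $T$ drops. If $r=0$, a single step suffices. Altogether there are $O(\varphi)$ steps, each taking polynomial time. $\square$

*Proof of Theorem 1.3 a).* By Theorem 1.2 we have to decide whether $K+Y$ is closed, where $Y=A^{-1}(\operatorname{rec}P)\subseteq\mathbb R^d$.

We first compute the span of $K^*\cap Y^*$. Let $L$ be the span of the points found so far; initially $L=\{0\}$. For each $v$ in a basis of $L^\perp$, apply Lemma 3.1 to $Y^*$ and each of the two sets $\{u\in K^*:v^Tu=\pm1\}$. If a point is found, add it to $L$ and repeat. Otherwise $L$ is the required span. There are at most $d+1$ rounds, so degrees remain bounded and lengths remain polynomial.

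We now know $W=L^\perp$ and the projection $\pi$ of Theorem 2.1. The polyhedral cone $\pi Y$ has no lost rays. The cone $\pi K$ has at most $\operatorname{def}K$ of them, and they are found by elimination in fixed dimension. It remains to test whether boundedly many vectors $v$ belong to $K+Y$. This means $(v-K)\cap Y\ne\emptyset$, and Lemma 3.1 applies again. $\square$

**LEMMA 3.2.** *For every closed convex semialgebraic cone $K$, the problem of Theorem 1.3 is in coNP.*

*Proof.* Let $Y$ be as above, and suppose that $v\in\operatorname{cl}(K+Y)\setminus(K+Y)$. By Carathéodory's theorem, $Y$ is a finite union of cones, each generated by at most $d$ of its generators. So $v\in\operatorname{cl}(K+Y_0)$ for one such cone $Y_0$. By Helly's theorem, at most $d$ of the inequalities of $Y$ define a cone $Y_1$ disjoint from $v-K$. Thus

$$Y_0\subseteq Y\subseteq Y_1,\qquad\operatorname{cl}(K+Y_0)\not\subseteq K+Y_1.$$

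Conversely, these relations imply that $K+Y$ is not closed. The pair $(Y_0,Y_1)$ has polynomial length. The relations can be checked by linear programming and elimination in fixed dimension. $\square$

We remark that the form of the input matters. If $P$ is given by inequalities without auxiliary variables, then $Y$ has an explicit description in $\mathbb R^d$, and the problem is polynomial for every $K$.

## 4 Adding a polyhedral cone

In this section we show that any infinite semialgebraic family of lost rays can encode the satisfiability problem. Below, $\Phi$ is a Boolean formula in conjunctive normal form, with no repeated literal in a clause.

We start with the moment curve $\gamma(s)=(1,s,\dots,s^r)$, and identify $p\in\mathbb R^{r+1}$ with the polynomial $p^T\gamma(s)$. The next lemma uses the relaxation of Sherali and Adams [17]. The idea of storing bits at separated scales of a single linear form goes back to Pardalos and Vavasis [11].

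**LEMMA 4.1.** *Fix $r$. From $\Phi$ one can compute in polynomial time a rational $0<\varepsilon\le1/3$ and a lifted description of a possibly empty polytope $Z\subseteq\{1\}\times[0,1]^r$ with the following properties:*

*a) if $\Phi$ is satisfiable, then $\gamma(s)\in Z$ for some $s\in[0,1]$;*

*b) if $\Phi$ is unsatisfiable, then $p^Tw\ge3\varepsilon\|p\|_1$ for every $w\in Z$ and every $p$ that is nonnegative on $[-2,2]$.*

*Proof.* We work with functions of $z\in\{0,1\}^n$. Call the following functions *basic*: $z_i$, $1-z_i$, and, for each clause, the sum of its literals minus one. Let $H_k$ be the cone generated by products of at most $k$ basic functions, including the empty product $1$. Write $f\succeq_kg$ if $f-g\in H_k$. Then $H_kH_l\subseteq H_{k+l}$, and $H_1$ contains every affine function that is nonnegative on the cube. Put

$$\rho=\frac1{100},\qquad t_j=\sum_{i\ge j}\rho^iz_i,\qquad t=t_1,\qquad\kappa=\frac{\rho^{2n}}{32},\qquad\varepsilon=\frac13\Big(\frac\kappa9\Big)^r.$$

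Consider the linear functionals $\Lambda$ on functions of degree at most $r$ that satisfy $\Lambda(1)=1$ and are nonnegative on $H_r$. Let $Z$ consist of their vectors $(\Lambda(1),\Lambda(t),\dots,\Lambda(t^r))$. This is a lifted description of polynomial length. Both $t^j$ and $1-t^j$ lie in $H_r$ for $j\le r$, so $Z\subseteq\{1\}\times[0,1]^r$. Evaluation at a satisfying assignment proves a).

Now let $\Phi$ be unsatisfiable. We claim that

$$(t-a)^2\succeq_2\kappa\quad\text{for every real }a.\tag{6}$$

We choose bits $\alpha_1,\alpha_2,\dots$ in turn. Put $a_j=a-\sum_{i\le j}\rho^i\alpha_i$ and $\ell_j=t_{j+1}-a_j$, so that $\ell_0=t-a$. Note that $0\le t_{j+1}\le\rho^j/99$. At step $j$ there are three cases.

- If $a_{j-1}\le\rho^j/4$, put $\alpha_j=0$. Then
$$\ell_{j-1}^2-\ell_j^2=\rho^jz_j(\rho^j+2t_{j+1}-2a_{j-1})\succeq_2\kappa z_j.$$
- If $a_{j-1}\ge3\rho^j/4$, put $\alpha_j=1$. Then
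$$\ell_{j-1}^2-\ell_j^2=\rho^j(1-z_j)(2a_{j-1}-\rho^j-2t_{j+1})\succeq_2\kappa(1-z_j).$$
- Otherwise stop, and write
$$\ell_{j-1}^2=\big[(\rho^jz_j-a_{j-1})^2-2a_{j-1}t_{j+1}\big]+\big[2\rho^jz_jt_{j+1}+t_{j+1}^2\big].$$
The second bracket lies in $H_2$. The first is affine on the cube and is at least $\rho^{2j}(1/16-1/66)\ge\kappa$. So $\ell_{j-1}^2\succeq_2\kappa$.

If we stop, (6) follows by adding the relations obtained. If we never stop, $\ell_n$ is a constant, and $(t-a)^2\succeq_2\kappa\sum_j|z_j-\alpha_j|$. The assignment $\alpha$ violates some clause. Each literal of that clause is one of the functions $|z_j-\alpha_j|$. Hence $\sum_j|z_j-\alpha_j|\succeq_11$, and (6) follows again.

A nonzero polynomial $p$ that is nonnegative on $[-2,2]$ is a positive constant times a product of factors $q$ of two kinds:

- $q(s)=\pm(s-a)$ with $|a|\ge2$, where the sign makes $q(0)$ positive;
- $q(s)=(s-a)^2+b^2$.

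For the first kind, $q(t)\succeq_1(1+|a|)/3=\|q\|_1/3$. For the second kind, $q(t)\succeq_2(\kappa/9)\|q\|_1$. This follows from (6) if $|a|\le2$, and by squaring the previous relation if $|a|\ge2$. The norm $\|\cdot\|_1$ is submultiplicative, so multiplying these relations gives $p(t)\succeq_r3\varepsilon\|p\|_1$. Applying $\Lambda$ proves b). $\square$

Let $E$ be a pointed closed convex cone, and let $M$ be a set of its extreme rays. Call a polyhedral cone $Y$ in the span of $E$ *admissible* if some linear function is positive on $(E\cup Y)\setminus\{0\}$. Then $E+Y$ is pointed, and it is closed by (2). We say that $Y$ *hides* $M$ if every ray of $M$ that is extreme in $E+Y$ lies in $Y$.

**LEMMA 4.2.** *Let $D$ be a convex cone with pointed closure $E$, let $M$ be the set of its lost rays, and let $Y$ be admissible. Then $D+Y$ is closed if and only if $Y$ hides $M$.*

*Proof.* The closure of $D+Y$ is $E+Y$. An extreme ray of $E+Y$ lies in $Y$ or is an extreme ray of $E$. Furthermore, it lies in $D+Y$ if and only if it lies in $D$ or in $Y$. So $D+Y$ has no lost rays exactly when $Y$ hides $M$. $\square$

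The next theorem is the main step. The rays in it need not be exposed, and they may lie in faces that touch one another.

**THEOREM 4.1.** *Fix a pointed closed convex semialgebraic cone $E$ and an infinite set $M$ of its extreme rays whose union is semialgebraic. From $\Phi$ one can compute in polynomial time a lifted description of an admissible cone $Y$ that hides $M$ if and only if $\Phi$ is unsatisfiable. The data lie in a number field depending only on $E$ and $M$.*

*Proof.* All fixed objects below can be chosen with real algebraic data, and there are finitely many of them. We may assume that $E$ spans $\mathbb R^d$. Then $d\ge3$, and $E^*$ is pointed with nonempty interior. We use induction on $d$ and, for fixed $d$, on

$$\mu(M)=\max\{\dim(E^*\cap m^\perp):m\in M\}.$$

Let $U$ be the set of nonzero $u\in E^*$ that vanish on some ray of $M$. For an admissible $Y$ we have two tests.

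(i) *If $Y^*\cap U=\emptyset$, then $Y$ hides $M$.* Indeed, no nonzero element of $(E+Y)^*=E^*\cap Y^*$ vanishes on a ray of $M$. So these rays pass through the interior of $E+Y$.

(ii) *If some $u\in U$ is interior to $Y^*$, then $Y$ does not hide $M$.* Indeed, $Y\cap u^\perp=\{0\}$, and $E\cap u^\perp$ is a face of $E+Y$ containing a ray of $M$.

Partition $U$ into finitely many cells $U_j$, each the image of a Euclidean space under an analytic semialgebraic map ([4], Proposition 2.9.10). Let $F_j$ be the smallest face of $E^*$ containing $U_j$. Call the inclusion-maximal faces among the $F_j$ *principal*. For a principal face $F$, the set

$$N_F=\operatorname{rbd}F\ \cup\bigcup_{F_j\ne F}F_j$$

is closed and invariant under positive scaling. Moreover,

$$N_F\cap\operatorname{ri}F=\emptyset,\qquad U\subseteq N_F\cup\operatorname{ri}F.\tag{7}$$

*Case 1: some principal face $F=F_j$ satisfies $U\cap\operatorname{ri}F=\emptyset$.*

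By (7), even $\operatorname{cl}U$ misses $\operatorname{ri}F$. Let $L$ be the span of $U_j$, and write $\dim L=r+1$. Polynomial interpolation in the parameter space of the cell gives an analytic semialgebraic curve $u:\mathbb R\to U_j$ that spans $L$. By analyticity, every subarc spans $L$, and the Wronskian of its coordinates in $L$ is not identically zero. After a shift of the parameter, the vectors $e_i=u^{(i)}(0)/i!$, $0\le i\le r$, form a basis of $L$.

Let $\Gamma\subseteq F$ be the closed convex cone generated by $u([-1,1])$. We have $\operatorname{ri}\Gamma\subseteq\operatorname{ri}F$. Otherwise $\Gamma$ would lie in a hyperplane that supports $F$ without containing it. This hyperplane would contain $L$, hence $U_j$, contradicting the definition of $F_j$.

Thus $\operatorname{cl}U$ meets $\Gamma$ only in $\operatorname{rbd}\Gamma$. By the Łojasiewicz inequality ([4], Corollary 2.6.7), for each fixed bounded part of $\Gamma$ there are constants $c,\nu>0$ such that, on this part,

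$$\operatorname{dist}(w,\operatorname{cl}U)\ge c\,\operatorname{dist}(w,\operatorname{rbd}\Gamma)^\nu.\tag{8}$$

Take $Z$ and $\varepsilon$ from Lemma 4.1. Define $T:\mathbb R^{r+1}\to L$ by $Tw=\sum_iw_i\delta^ie_i$, where $\delta\le1/2$ is a small fixed rational multiple of $\varepsilon$. Taylor's formula gives $T^{-1}u(\delta s)=\gamma(s)+O(\delta)$, so we may assume that

$$\|T^{-1}u(\delta s)-\gamma(s)\|_\infty\le\varepsilon/2\qquad(|s|\le2).\tag{9}$$

Put $Q_0=T(Z+[-\varepsilon,\varepsilon]^{r+1})$. This polytope lies in a ball independent of $\Phi$. If $\Phi$ is satisfiable, then Lemma 4.1 a) and (9) show that $Q_0$ contains a point $u(\delta s)\in U$.

Suppose that $\Phi$ is unsatisfiable. Let $p\in(T^{-1}\Gamma)^*$ with $\|p\|_1=1$. By (9), the polynomial $p+\varepsilon/2$ is nonnegative on $[-2,2]$. So for $w\in Z$ we have

$$p^Tw\ge3\varepsilon(1-\varepsilon/2)-\varepsilon/2\ge2\varepsilon.$$

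It follows that $T(Z+[-2\varepsilon,2\varepsilon]^{r+1})\subseteq\Gamma$. Hence $Q_0\subseteq\Gamma$, and the points of $Q_0$ have distance at least a constant times $\varepsilon\delta^r$ from $\operatorname{rbd}\Gamma$. By (8), we can compute from $\varepsilon$ alone a rational $\eta>0$ of polynomial length such that

$$Q=Q_0+[-\eta,\eta]^d$$

misses $\operatorname{cl}U$ whenever $\Phi$ is unsatisfiable.

If $Z$ is empty, which linear programming detects, then $\Phi$ is unsatisfiable. In that case we take for $Q$ a fixed cube in the interior of $E^*$. In all cases put $Y=Q^*$, so that $Y^*$ is the cone generated by $Q$.

The interior of $Q$ always meets $E^*$, hence also the interior of $E^*$. So $Y$ is admissible. Test (i) applies if $\Phi$ is unsatisfiable, and test (ii) applies if it is satisfiable. This settles Case 1.

In the remaining cases, $U$ meets the relative interior of every principal face $F$. Put $G_F=E\cap F^\perp$. This is a proper face of $E$, and $G_F=E\cap u^\perp$ for every $u\in\operatorname{ri}F$. In particular, $G_F$ contains a ray of $M$.

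*Case 2: some $G=G_F$ contains an infinite set $M_G$ of rays of $M$.*

Here $M_G$ denotes all the rays of $M$ in $G$. Let $Y_1$ be the cone given by induction for $G$ and $M_G$. Fix $u_0\in\operatorname{ri}F$. Choose a fixed polyhedral cone $Y_0$ such that $u_0$ is interior to $Y_0^*$ and $Y_0^*\cap N_F=\{0\}$. Put $Y=Y_0+Y_1$.

If $v$ is positive on $(G\cup Y_1)\setminus\{0\}$, then by compactness $u_0+\lambda v$ is positive on $(E\cup Y)\setminus\{0\}$ for small $\lambda>0$. So $Y$ is admissible.

By (7), $Y^*\cap U\subseteq\operatorname{ri}F$. Hence the rays of $M$ outside $G$ pass through the interior of $E+Y$. On the other hand,

$$(E+Y)\cap u_0^\perp=G+Y_1,\qquad Y\cap u_0^\perp=Y_1,$$

and the first of these sets is a face of $E+Y$. Therefore $Y$ hides $M$ if and only if $Y_1$ hides $M_G$ in $G$.

*Case 3: every $G_F$ contains only finitely many rays of $M$.*

Let $M_0$ be the finite set of all these rays, and put $M_1=M\setminus M_0$. For $m\in M_1$, a relative interior point of the face $E^*\cap m^\perp$ lies in $U$. So this face is contained in a principal face $F$. The inclusion is strict because $m$ is not in $G_F$. Also $\dim F\le\mu(M)$, because $G_F$ contains a ray of $M$. Hence $\mu(M_1)<\mu(M)$.

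Let $Y_1$ be the cone given by induction for $E$ and $M_1$. Add the rays of $M_0$ to it, obtaining an admissible cone $Y$ with $E+Y=E+Y_1$. A ray of $M_1$ that is extreme in this sum lies in $Y$ if and only if it lies in $Y_1$. So $Y$ hides $M$ if and only if $Y_1$ hides $M_1$. $\square$

*Proof of Theorem 1.3 b).* In the definition of the defect it suffices to use $d$ by $d$ matrices. The lost rays of the corresponding images form a semialgebraic family, and the finite members of such a family have bounded size. So some matrix $A_0$, which can be chosen algebraic, gives a cone $D=A_0K$ with pointed closure and infinitely many lost rays.

By Lemma 4.2 and Theorem 4.1, we can compute a cone $Y$ such that $D+Y$ is closed if and only if $\Phi$ is unsatisfiable. Write $Y=B^{-1}(R)$ as in (5). By Theorem 1.2, $D+Y$ is closed if and only if $(BA_0)K+R$ is closed. This proves coNP-hardness, and Lemma 3.2 gives membership in coNP. $\square$

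For the cone $K^{(2)}$ in (4), the construction of Case 1 applies directly with $F=E^*$ and $u(t)=(1+t^2,1-t^2,2t)$. So in this example rational inputs suffice.

## 5 Systems of convex constraints

In this section we prove Theorem 1.4. For a subspace $L$, the set $v+L$ is an asymptote of $S$ exactly when $v\in\operatorname{cl}(S+L)\setminus(S+L)$. So by Theorem 1.1, $S$ has no asymptote if and only if all its linear images are closed. For completeness we include the proof of part a).

*Proof of Theorem 1.4 a).* Let $C_1,C_2\subseteq\mathbb R^m$ be nonempty convex sets all of whose linear images are closed. We show by induction on $m$ that $C_1+C_2$ is closed. If (2) does not apply, choose $w\ne0$ in $\operatorname{rec}C_1\cap(-\operatorname{rec}C_2)$. Then $C_1+C_2=C_1+C_2+\mathbb Rw$. Project along $w$, and use the induction hypothesis and Theorem 1.1.

Consequently, all linear images of a product of copies of $S$ and a polyhedron are closed. The set (3) is a section of an affine image of such a product, so it is closed. $\square$

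The upper bound in b) rests on facial reduction certificates, as in [8].

**LEMMA 5.1.** *Fix a semialgebraic family $(K_a)$ of convex cones. The statement $v\notin B_1K_{a_1}+\dots+B_lK_{a_l}$ is equivalent to an existential formula in $v$, the $B_i$ and the $a_i$, constructible in polynomial time.*

*Proof.* Let $D\subseteq\mathbb R^m$ be a convex cone. Then $v\notin D$ if and only if there are $u_1,\dots,u_m$ such that $(u_1^Tx,\dots,u_m^Tx)$ is lexicographically nonnegative for $x\in D$ and lexicographically negative for $x=v$. To find them, choose $u_1\ne0$ in $D^*$ with $u_1^Tv\le0$. If equality holds, continue in $u_1^\perp$.

The lexicographically nonnegative vectors form a convex cone, so the condition on $D$ can be checked on each summand. For the $i$-th summand it says that, for each $j$, the vector $B_i^Tu_j$ is nonnegative on $K_{a_i}\cap\ker\Sigma_{ij}$, where

$$\Sigma_{ij}=\sum_{h<j}(B_i^Tu_h)(B_i^Tu_h)^T.$$

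This is a fixed semialgebraic condition on $(a_i,B_i^Tu_j,\Sigma_{ij})$. $\square$

**LEMMA 5.2.** *For every fixed nonempty closed convex semialgebraic set $S$, deciding the closedness of (3) is in $\forall\mathbb R$.*

*Proof.* Using slack variables, write (3) as $D=\{y:(y,c')\in BK\}$. Here $K$ is a product of half-lines and copies of the closed cone generated by $\{1\}\times S$. By Lemma 5.1, the statement $y\notin D$ is existential. It remains to show the same for $y\in\operatorname{cl}D$.

We claim that $y\in\operatorname{cl}D$ if and only if there are $x^0\in K$ and $y^0$ with

$$Bx^0=(y^0,c'),\qquad v:=(y,c')\in\operatorname{cl}(BF),$$

where $F$ is the smallest face of $K$ containing $x^0$. If these conditions hold, then $(y^0,c')\in\operatorname{ri}(BF)$. So $y+\lambda(y^0-y)\in D$ for $0<\lambda\le1$. Conversely, choose $x^0$ in the relative interior of the set of those $x\in K$ for which the second component of $Bx$ is $c'$. Then $F$ contains this whole set, and the claim follows.

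By separation, $v\in\operatorname{cl}(BF)$ is equivalent to

$$(0,-1)\notin\{(B^Tu-w,\ v^Tu):\ u\text{ arbitrary},\ w\in F^*\}.$$

The cone $F^*$ is a product of cones from a fixed semialgebraic family, parametrized by the blocks of $x^0$. So Lemma 5.1 applies once more. $\square$

For the lower bound we need one nonclosed set and one curved set.

**LEMMA 5.3.** *Let $S$ be a closed convex semialgebraic set with an asymptote. Then the interval $(0,1]$ is $S$-representable. So is the epigraph of some convex function $\phi$ on $[-1,1]$ with*

$$\phi(0)=\phi'(0)=0,\qquad\phi''(0)=2,\qquad|\phi'''|\le1.$$

*Both representations can be chosen with algebraic data.*

*Proof.* The $S$-representable sets include the polyhedra, and are preserved by intersections, products, affine images and affine inverse images. Let $D$ be a nonclosed linear image of $S$, and choose $v\in\operatorname{cl}D\setminus D$ and $w\in\operatorname{ri}D$. Then

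$$\{s\in[0,1]:v+s(w-v)\in D\}=(0,1].$$

Next, work in the affine hull of $S$. A dense part of the boundary of $S$ is a finite union of connected analytic hypersurfaces. If all of them were flat, the boundary would lie in finitely many supporting hyperplanes. Then $S$ would be a polyhedron, which has no asymptote.

So some planar section of $S$ is locally the epigraph of an analytic function with positive second derivative. Affine changes of the two coordinates give the stated normalization. To obtain the epigraph over $[-1,1]$, intersect the section with a box and add the vertical ray. All choices were made from nonempty semialgebraic sets, so they can be made algebraic. $\square$

The next lemma is a version of a theorem of Miltzow and Schmiermann [9]. The proof follows their idea of working at a scale where $\phi$ is nearly a square.

**LEMMA 5.4.** *Let $\phi$ be as in Lemma 5.3. Given a rational matrix $L$ and a rational vector $c$, it is $\exists\mathbb R$-hard to decide the solvability of*

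$$L(\xi,\eta)\le c,\qquad|\xi_j|\le1,\quad\eta_j=\phi(\xi_j)\quad\text{for all }j.\tag{10}$$

*Proof.* It is $\exists\mathbb R$-complete to decide whether quadratic polynomials have a common zero in the unit ball [15]. A product $x_ix_j$ is the difference of the squares of $(x_i\pm x_j)/2$. Hence it is $\exists\mathbb R$-hard to decide the solvability of

$$Ax+B(x_1^2,\dots,x_n^2)^T\le b,\qquad x\in[-1,1]^n,\tag{11}$$

with integer data. If (11) is unsolvable, every point of the cube violates some inequality by at least $2^{-2^p}$, where $p$ is polynomial in the input length. This follows from the coefficient bounds for quantifier elimination ([1], Chapter 14).

Introduce variables with $e_0=1/4$ and $e_{j+1}=\phi(e_j)$ for $j<q$. Put $e=e_q$ and $\tau=\phi(e+\phi(e))-\phi(e)$. The estimates $|\phi(s)-s^2|\le|s|^3/6$ and $|\phi'(s)-2s|\le s^2/2$ give

$$0<e\le2^{-2^q},\qquad e^3\le\tau\le3e^3.$$

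Now impose the constraints

$$|X_i|\le e,\quad0\le V_i\le e,\quad AX+BV\le eb,$$

$$|4\phi(X_i)-\phi(V_i+e)+\phi(V_i-e)|\le3\tau.$$

With $X=ex$ and $V=ev$, the expression in the last constraint differs from $4e^2(x_i^2-v_i)$ by at most $3e^3$. So a solution of (11) gives a solution of the new system, with $v_i=x_i^2$.

Conversely, a solution of the new system satisfies $|x_i^2-v_i|\le3e$. For a suitable polynomially bounded $q$, the point $x$ then violates (11) by less than $2^{-2^p}$. So (11) is solvable. Naming every variable and every argument of $\phi$ as some $\xi_j$ puts the new system in the form (10). $\square$

*Proof of Theorem 1.4 b).* Given (10), put $\sigma_0=1+\|c\|_\infty$. Let $C$ be the compact convex set of all $(\xi,\eta,\sigma)$ with

$$|\xi_j|\le1,\quad\phi(\xi_j)\le\eta_j\le2,\quad0\le\sigma\le\sigma_0,\quad L(\xi,\eta)\le c+\sigma\mathbf 1.$$

The function $h=\sigma+\sum_j(\eta_j-\phi(\xi_j))$ is concave and nonnegative on $C$. It is positive at the point $(0,0,\sigma_0)\in C$. Hence the convex set $D=C\cap\{h>0\}$ is dense in $C$. The points of $C\setminus D$ correspond exactly to the solutions of (10). So $D$ is closed if and only if (10) is unsolvable.

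Finally, $h>0$ holds if and only if there are $\eta_j'\ge\phi(\xi_j)$ and $s\in(0,1]$ with $s\le\sigma+\sum_j(\eta_j-\eta_j')$. By Lemma 5.3, a representation (3) of $D$ can be written down in polynomial time. Lemma 5.4 now gives $\forall\mathbb R$-hardness, and Lemma 5.2 gives membership. $\square$

Let $S$ be the three-dimensional second-order cone, or equivalently the cone of $2$ by $2$ positive semidefinite matrices. Then we may take $\phi(s)=s^2$ and $\mathbb F=\mathbb Q$. The set $D$ above is nonempty and bounded, so homogenizing its representation gives the cone generated by $\{1\}\times D$. This cone is closed exactly when $D$ is. Thus closedness is $\forall\mathbb R$-hard for linear images of linear sections of the semidefinite cone. For linear images of the whole cone, in contrast, both answers have short certificates [13].

**Conclusion.** We proved two dichotomy theorems on the closedness of linear images. For a fixed closed convex semialgebraic cone and a variable polyhedron given by generators, the problem is polynomial or coNP-complete according as the defect of the cone is finite or infinite. For systems of constraints from a fixed closed convex semialgebraic set, closedness is automatic or $\forall\mathbb R$-complete according as the set has no asymptote or has one. The extension of the first dichotomy from cones to arbitrary closed convex semialgebraic sets remains open.

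## References

1. BASU, S., POLLACK, R. and ROY, M.-F., *Algorithms in real algebraic geometry*, 2nd ed., Springer-Verlag, Berlin, 2006.

2. BELING, P. A., Exact algorithms for linear programming over algebraic extensions, *Algorithmica* Vol. 31 (2001) 459-478.

3. BERMAN, A., *Cones, matrices and mathematical programming*, Springer-Verlag, Berlin, 1973.

4. BOCHNAK, J., COSTE, M. and ROY, M.-F., *Real algebraic geometry*, Springer-Verlag, Berlin, 1998.

5. JIANG, Y. and STURMFELS, B., Bad projections of the PSD cone, arXiv:2006.09956.

6. KELLNER, K., Containment problems for projections of polyhedra and spectrahedra, arXiv:1509.02735.

7. KLEE, V., Asymptotes and projections of convex sets, *Math. Scand.* Vol. 8 (1960) 356-362.

8. LIU, M. and PATAKI, G., Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, *Math. Program.* Vol. 167 (2018) 435-480.

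9. MILTZOW, T. and SCHMIERMANN, R. F., On classifying continuous constraint satisfaction problems, *TheoretiCS* Vol. 3 (2024).

10. MIRKIL, H., New characterizations of polyhedral cones, *Canad. J. Math.* Vol. 9 (1957) 1-4.

11. PARDALOS, P. M. and VAVASIS, S. A., Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optim.* Vol. 1 (1991) 15-22.

12. PATAKI, G., On the closedness of the linear image of a closed convex cone, *Math. Oper. Res.* Vol. 32 (2007) 395-412.

13. PATAKI, G., Bad semidefinite programs: they all look the same, *SIAM J. Optim.* Vol. 27 (2017) 146-172.

14. ROCKAFELLAR, R. T., *Convex analysis*, Princeton University Press, Princeton, 1970.

15. SCHAEFER, M., Realizability of graphs and linkages, in *Thirty essays on geometric graph theory*, Springer, New York, 2013, 461-482.

16. SCHRIJVER, A., *Theory of linear and integer programming*, John Wiley & Sons, New York, 1986.

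17. SHERALI, H. D. and ADAMS, W. P., A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* Vol. 3 (1990) 411-430.

18. UJVÁRI, M., *On Abrams' theorem*, Working Paper WP 2007-4, Laboratory of Operations Research and Decision Systems, 2007.
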